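\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\tran}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HD}{\mathbb{D}}
\newcommand{\Rel}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}

\title{\bf Relaxation systems and the measurement of stored energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The energy stored in a relaxation system can be read at its ports by switching
off the input and recording the output for as long as the input was applied.
We determine the cost of a shorter wait, in the worst case over inputs of unit
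duration and at most unit norm, and over normalized stable systems with $m$
ports and any finite number of states. With no wait, the record still
determines the energy, but the number of digits of the output needed for a
fixed small accuracy is $\exp(\Theta(\sqrt m))$. With a wait $0<\tau<1$, noise
of size $\eps$ causes an error $O(\eps^{(2/\pi)\arcsin\tau})$, and no larger
exponent holds uniformly in $m$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Relaxation systems model viscoelastic materials and circuits made of resistors,
capacitors and ideal transformers. Unlike a general passive system, a
relaxation system stores an energy which is fixed by its external behaviour.
This goes back to Staverman and Schwarzl \cite{SS} in rheology and to Willems
\cite{Willems} in systems theory.

Chaffey, van Waarde and Sepulchre \cite{CWS} identify this \emph{intrinsic
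storage} with the convex potential of the Hankel operator, and describe an
experiment which measures it. A circuit is charged from rest, the sources are
replaced by voltmeters, and the free response is integrated against the
time-reversed input. No model is needed, and the error is proportional to the
measurement noise. The same functional has since been studied for reciprocal
systems \cite{SSC} and for spatially invariant systems \cite{DSS}.

The experiment has a cost. If charging takes one unit of time, the circuit must
be left undriven for another unit before its energy is known. It is natural to
ask how far this wait can be shortened, particularly as the experiment makes no
use of the output observed during charging.

In this paper, we answer this question for stable systems of arbitrary finite
order whose feedthrough and impulse response are bounded by one. The input is
known but arbitrary, of norm at most one, and the output is known to within
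$\eps=e^{-L}$ in $L_2$. Our main result concerns the case of no wait. We
construct two systems with $O((\log L)^2)$ ports, and an input, for which the
outputs agree to within $\eps$ while the energies differ by an absolute
constant. We then prove that this number of ports is optimal up to a constant
factor. The precision needed for a fixed small accuracy with $m$ ports is
therefore
\[
\eps=\exp\bigl(-\exp(\Theta(\sqrt m))\bigr).
\]
Any positive wait removes this dependence on $m$. For a wait $0<\tau<1$, the
error is $O(\eps^\gamma)$ with $\gamma=(2/\pi)\arcsin\tau$, and our
construction shows that no larger exponent holds uniformly in $m$. In
particular, the wait of \cite{CWS} is the shortest which gives an error
proportional to the noise, uniformly in $m$.

The closest earlier work is that of Brown and Grabovsky \cite{BG}, who show
that a scalar completely monotonic function, known to relative precision $\eps$
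on $[0,\tau]$, can be extrapolated to $t\geq\tau$ with the optimal exponent
$(2/\pi)\arcsin(\tau/t)$. For a one-port charged by an impulse, this gives the
exponent $1/3$ with no wait. Our upper bound for $\tau>0$ is a vector form of
their estimate; the new point there is that the output recorded during charging
does not improve the exponent. With no wait and a general input, the problem is
no longer one of extrapolation, since a single record need not identify a
multiport system. In contrast to \cite{BG}, no power law then holds. A doubling
of the observation time also occurs in the Blagoveshchenskii identity of
inverse problems \cite{KKL}.

Section~\ref{sec:prelims} formulates the problem and recalls some potential
theory. Section~\ref{sec:lower} gives the construction, and
Section~\ref{sec:upper} proves that it is optimal. Section~\ref{sec:wait}
treats a positive wait, and Section~\ref{sec:conclusions} states what remains
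open.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelims}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm of
a matrix or the $L_2$ norm of a signal, and $*$ for convolution on
$[0,\infty)$. Transposition does not include conjugation. Unless stated
otherwise, $c$ and $C$ are positive absolute constants which may change from
line to line. Throughout, $\eps=e^{-L}$ with $L\geq3$.

\subsection{Relaxation systems and their storage}

A stable relaxation system with $m$ ports has a transfer function
\[
H(s)=D+\sum_i\frac{G_i}{s+\lambda_i},
\]
where the sum is finite, $\lambda_i>0$, and $D$ and the $G_i$ are real
symmetric positive semidefinite $m\times m$ matrices \cite{Willems,CWS}.
Starting from rest, its output is $y=Du+g*u$, where
$g(t):=\sum_iG_ie^{-\lambda_it}$.

An input is called \emph{admissible} if it is supported on $[0,1]$ and
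$\|u\|\leq1$. For $r\geq0$, define
\[
\bar u(r):=u(1-r),\qquad
x_i:=\int_0^1e^{-\lambda_ir}\bar u(r)\dd r,\qquad
f(r):=\sum_ie^{-\lambda_ir}G_ix_i .
\]
Then $f(r)=y(1+r)$ is the free response, that is, the image of $\bar u$ under
the Hankel operator. The intrinsic storage at time $1$ is
\begin{equation}\label{eq:V}
V:=\frac12\int_0^1\bar u(r)\tran f(r)\dd r
=\frac12(u\tran*g*u)(2)=\frac12\sum_ix_i\tran G_ix_i .
\end{equation}

Let $\Rel_m$ denote the set of these systems with $D\preceq I$ and
$g(0)\preceq I$. For a system in $\Rel_m$ and an admissible input,
$0\leq V\leq1/2$. For complex numbers with $|c_i|\leq1$, the Cauchy--Schwarz
inequality then gives
\begin{equation}\label{eq:CS}
\Bigl\|\sum_ic_iG_i\Bigr\|\leq1,\qquad
\Bigl|\sum_ic_iG_ix_i\Bigr|\leq1,\qquad
\Bigl|\sum_ic_ix_i\tran G_ix_i\Bigr|\leq1 .
\end{equation}

The quantities $g$, $y$, $f$ and $V$ are linear in $H$, and we use the same
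symbols for the difference of two systems. Every $g$ with real symmetric $G_i$
and $\sum_i\|G_i\|\leq1$ is the difference of two members of $\Rel_m$, as is
seen by splitting each $G_i$ into its positive and negative parts.

\subsection{Measuring the storage}

\begin{definition}
The \emph{uncertainty} $\omega_m(\eps,\tau)$ after a wait $\tau\geq0$ is the
supremum of $|V_1-V_2|$ over all pairs of systems in $\Rel_m$, driven by a
common admissible input, whose outputs satisfy
$\|y_1-y_2\|_{L_2(0,1+\tau)}\leq\eps$.
\end{definition}

This is the usual measure of error in optimal recovery \cite{MR}. Suppose that
$u$ is known and $y$ is measured to within $\eps/2$. The midpoint of the range
of consistent values of $V$ is then wrong by at most $\omega_m/2$. No rule does
better in the worst case, as $(y_1+y_2)/2$ is a possible measurement for both
systems. Adding idle ports shows that $\omega_m$ is nondecreasing in $m$. The
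experiment of \cite{CWS} evaluates the first expression in \eqref{eq:V}, and
gives $\omega_m(\eps,1)\leq\eps/2$.

\subsection{Subharmonic functions on a half disc}

Let $\HD_r:=\{s\mid |s|<r,\ \re s>0\}$. For $w$ continuous on the closure of
$\HD_r$ and subharmonic inside, let $\mu_w$ be its Riesz measure (its Laplacian
divided by $2\pi$), let $w^*$ be the harmonic function with the same boundary
values, and define
\[
T_w(r):=\frac{2}{\pi r}\int_{-\pi/2}^{\pi/2}w(re^{\jj\theta})\cos\theta\dd\theta .
\]
For $w(s)=\re s$, we have $T_w=1$. The following facts are classical
\cite{Ransford,Levin}, the third being a form of Carleman's formula. A proof is
included in the Appendix.

\begin{lemma}\label{lem:potential}\leavevmode
\begin{enumerate}
\item The integral of $w^*-w\geq0$ along the chord $\re s=x$ of $\HD_r$ is at
most $2\pi\int_{\HD_r}\min\{x,\re\zeta\}\dd\mu_w(\zeta)$.
\item At a point $s\in\HD_r$ with $|s|\leq r/2$, the harmonic measure of the
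arc is at most $C\re s/r$. If $w\geq0$ and $w=0$ on the diameter, then
$cT_w(r)\re s\leq w^*(s)\leq CT_w(r)\re s$ at such a point.
\item If $w$ is continuous for $\re s\geq0$, subharmonic for $\re s>0$ and zero
on the imaginary axis, then $T_w$ is nondecreasing and
$\int_{\HD_r}\re\zeta\dd\mu_w(\zeta)\leq r^2(T_w(2r)-T_w(r))$.
\end{enumerate}
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Hiding energy from the ports}\label{sec:lower}

In this section, we construct systems whose outputs nearly agree during
charging, but whose energies differ. A first order example already rules out a
power law.

\begin{example}\label{ex:rc}
Consider two parallel RC circuits with impedances $H_1(s)=1/(s+2L)$ and
$H_2(s)=(2/3)/(s+L)$, driven on $[0,1]$ by the current
$u(t)=\sqrt L\,e^{L(t-1)}$. The voltages are
\[
y_1(t)=\frac{\eps}{3\sqrt L}(e^{Lt}-e^{-2Lt}),\qquad
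y_2(t)=\frac{\eps}{3\sqrt L}(e^{Lt}-e^{-Lt}),
\]
which differ by less than $\eps$. The energies are
$V_1=(1-e^{-3L})^2/(18L)$ and $V_2=(1-e^{-2L})^2/(12L)$. Hence
$\omega_m(\eps,0)\geq1/(40L)$ for every $m$.
\end{example}

With a slowly growing number of ports, the uncertainty does not tend to zero at
all.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that $\omega_m(e^{-L},0)\geq c$
whenever $L\geq3$ and $m\geq C(\log L)^2$.
\end{theorem}

The proof rests on the following lemma, which is used again in
Section~\ref{sec:wait}. The idea is to expand a delayed pulse in a Fourier
series, and to let each port generate a whole block of its frequencies.

\begin{lemma}\label{lem:construction}
For each $0<b\leq1/2$ there is a constant $C_b\geq1$ with the following
property. For every $L\geq3$, there exist $m\leq C_b(\log L)^2$, a finite sum
$g(t)=\sum_iG_ie^{-\lambda_it}$ with $\lambda_i>0$ and real symmetric
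$m\times m$ matrices $G_i$, an input $u$ supported on $[0,1]$, and a
probability density $\rho$ supported on $[1,1+b]$, such that
$\sum_i\|G_i\|\leq C_b$, $\|u\|\leq C_b$ and
\begin{align}
|(g*u)(t)|&\leq\eps &&\text{for }0\leq t\leq1,\label{eq:quiet}\\
\Bigl|(u\tran*g*u)(t)-\int_0^t\rho\Bigr|&\leq\eps
&&\text{for }0\leq t\leq2.\label{eq:hidden}
\end{align}
\end{lemma}

\begin{proof}
Constants in this proof may depend on $b$.

We first construct $\rho$, by the standard device of convolving box functions
\cite[\S1.3]{Hormander}. Let $J$ be a positive integer, and let $R$ range over
$1,2,4,\ldots,2^{J-1}$. Convolve nine uniform densities on $[0,b/18]$ with, for
each $R$, $\lfloor bR/(12J)\rfloor$ uniform densities on $[0,6/R]$. The widths
sum to at most $b$, and we translate the result by $1$ to obtain $\rho$. The
Fourier transform of a uniform density of width $w$ is bounded by
$\min\{1,2/(w|n|)\}$ at frequency $n$. The Fourier coefficients $p_n$ of
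$\rho'$ on $[0,2\pi]$ therefore satisfy $p_0=0$ and
\begin{equation}\label{eq:decay}
|p_n|\leq C|n|^{-8}e^{-bR/(12J)}\qquad\text{for }|n|\geq R,
\end{equation}
with $C$ independent of $J$. Using this with $R=2^{J-1}$, we can fix
$J\leq C\log L$ such that
\[
p(t):=\sum_{0<|n|<2^J}p_ne^{\jj nt}
\]
differs from $\rho'$ by at most $\eps/10$ on $[0,2]$.

We next group the frequencies. Let $\kappa$ be a positive integer, to be chosen
below. Split the integers of each interval $[R,2R)$ into their nonempty residue
classes modulo $\kappa J$, which we call \emph{blocks}. There are at most
$\kappa J^2$ blocks in all, and at most $R$ for a given $R$. Fix a block with
$\ell$ elements, so that $|\ell-R/(\kappa J)|\leq1$. Let $\mathcal Z$ consist of
the $2\ell$ points $\pm\jj n$ with $n$ in the block, let
$\lambda_i:=R(1+i/\ell)$ for $i=0,\ldots,2\ell$, and define
\[
d(s):=\frac{44^{-2\ell}}{(2\ell+1)R^2}\,
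\frac{\prod_{z\in\mathcal Z}(s-z)}{\prod_{i=0}^{2\ell}(s+\lambda_i)} .
\]
Each of the sets $\mathcal Z$ and $\{\lambda_i\}$ lies on a line and has gaps
of at least $R/(2\ell)$. The product of the distances from a point of either
set to the $k\geq\ell$ other points of that set is thus at least
\[
\Bigl(\frac{R}{2\ell}\Bigr)^k\frac{k!}{2^k}\geq\Bigl(\frac{R}{11}\Bigr)^k .
\]
Also $R\leq|z+\lambda_i|\leq4R$. It follows that the moduli of the residues of
$d$ sum to at most $R^{-2}$, and that $|d'(z)|\geq C_*^{-\ell}R^{-4}$ on
$\mathcal Z$, for an absolute constant $C_*$.

For $z=\jj n\in\mathcal Z$, choose $r_z$ with $r_z^2d'(z)=p_n$ and
$r_{\bar z}=\overline{r_z}$, and let $r(s):=\sum_{z\in\mathcal Z}r_z/(s-z)$.
Since $\ell\leq1+R/(\kappa J)$, a sufficiently large $\kappa$, depending only
on $b$, gives by \eqref{eq:decay}
\begin{equation}\label{eq:small}
\sum_{z\in\mathcal Z}|r_z|\leq C\ell\,C_*^{\ell/2}R^{-2}e^{-bR/(24J)}\leq CR^{-2}.
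\end{equation}
The zeros of $d$ cancel the poles of $r$, and the choice of $r_z$ gives
\begin{equation}\label{eq:fractions}
d(s)r(s)^2=\sum_{\jj n\in\mathcal Z}\frac{p_n}{s-\jj n}+h(s),
\end{equation}
where $h$ collects the principal parts at the points $-\lambda_i$. The
functions $d$, $dr$ and $h$ are real and strictly proper, and their poles are
simple and lie among the $-\lambda_i$. As $|r(-\lambda_i)|\leq C$, the moduli
of their residues sum to at most $CR^{-2}$.

We now assemble the system. Take one port for each block, and a further port
labelled $0$. Let $g$ be the impulse response of the sum over all blocks of
\[
\begin{pmatrix}-h&dr\\ dr&-d\end{pmatrix},
\]
placed in the rows and columns of port $0$ and of the port of the block. Since
$\sum_RR\cdot R^{-2}\leq2$, we have $\sum_i\|G_i\|\leq C$. Let $\tilde u$ be
the input on $[0,\infty)$ whose Laplace transform is $1/s$ at port $0$ and
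$r(s)/s$ at the port of each block. Let $u$ be its truncation to $[0,1]$. By
\eqref{eq:small}, $\|u\|\leq C$.

The output $g*\tilde u$ vanishes at the port of every block. By
\eqref{eq:fractions}, at port $0$ it equals $y_0(t):=\int_0^tp$, and
$|y_0-\rho|\leq\eps/5$ on $[0,2]$. Since $\rho=0$ on $[0,1]$, causality gives
\eqref{eq:quiet}. Finally, $w:=\tilde u-u$ is supported on $[1,\infty)$, so
$w\tran*g*w=0$ on $[0,2]$. For $t\leq2$, symmetry of $g$ then gives
\[
(u\tran*g*u)(t)=\bigl((\tilde u-2w)\tran*g*\tilde u\bigr)(t)
=\int_0^ty_0-2\int_0^{\max\{t-1,0\}}y_0 ,
\]
which implies \eqref{eq:hidden}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:construction} with $b=1/2$. Then $g/C_b$ is the difference
of two members of $\Rel_m$, and $u/C_b$ is admissible. By \eqref{eq:quiet}, the
two outputs differ by at most $\eps$. By \eqref{eq:V} and \eqref{eq:hidden},
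the two energies differ by at least $(1-\eps)/(2C_b^3)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Recovering energy without waiting}\label{sec:upper}

Theorem~\ref{thm:lower} shows that $C(\log L)^2$ ports can hide a fixed amount
of energy. The following theorem shows that $o((\log L)^2)$ ports cannot,
however many states the systems have.

\begin{theorem}\label{thm:upper}
There are absolute constants $c,C>0$ such that, for all $m\geq1$ and $L\geq3$,
\[
\omega_m(e^{-L},0)\leq C\exp\Bigl(-\frac{c\,(\log L)^2}{m+\log L}\Bigr).
\]
\end{theorem}

For the proof, let $H$ be the difference of two members of $\Rel_m$, and let
$u$ be admissible, with $\|y\|_{L_2(0,1)}\leq\eps$. We must bound $|V|$. Define
\begin{align*}
P(s)&:=\int_0^1e^{sr}\bar u(r)\dd r, & E(s)&:=\int_0^1e^{sr}y(1-r)\dd r,\\
F(s)&:=\sum_i\frac{G_ix_i}{s+\lambda_i}, &
S(s)&:=\sum_i\frac{x_i\tran G_ix_i}{s+\lambda_i}.
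\end{align*}
Splitting the Laplace transform of $y$ at time $1$ gives
\begin{equation}\label{eq:split}
HP=F+E .
\end{equation}
On the imaginary axis, $|P|\leq1$ and $|E|\leq\eps$. For $\re s\geq0$,
\eqref{eq:CS} gives $|F|,|S|\leq2/|s|$.

We use two lemmas. The first encodes $V$ in an entire function, which must grow
exponentially if $V$ is not small. The second shows that such growth near a
given frequency forces $H$ to have many approximate zeros there. The theorem
follows by counting these zeros across frequencies.

\begin{lemma}\label{lem:entire}
The function $\Psi(s):=\frac s4\bigl(S(s)-P(s)\tran F(s)\bigr)$ is entire, and
satisfies $\Psi(0)=0$, $|\Psi(s)|\leq e^{\max\{\re s,0\}}$ and
\begin{equation}\label{eq:readout}
|2V-4\Psi(-\sigma)|\leq3/\sqrt\sigma\qquad\text{for all }\sigma>0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $q(t):=\int_t^1\bar u(r)\tran f(r-t)\dd r$, so that $q(0)=2V$ and $q(1)=0$.
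Since $x_i=P(-\lambda_i)$,
\[
\frac{P(s)-x_i}{s+\lambda_i}
=\int_0^1e^{st}\int_t^1e^{-\lambda_i(r-t)}\bar u(r)\dd r\dd t .
\]
Multiplying by $(G_ix_i)\tran$ and summing gives
$P\tran F-S=\int_0^1e^{st}q(t)\dd t$. Hence $\Psi$ is entire, $\Psi(0)=0$, and
integration by parts gives
\begin{equation}\label{eq:parts}
4\Psi(s)=2V+\int_0^1e^{st}q'(t)\dd t .
\end{equation}
The matrices $g(t)$ and $-etg'(t)$ are each a difference of two matrices
between $0$ and $I$, so their norms are at most $1$. Thus $|f|\leq1$ on
$[0,\infty)$, and $\|f'\|\leq\pi/e$ by Hilbert's inequality. Differentiating
$q$ gives $|q'(t)|\leq|\bar u(t)|+\pi/e$, so $\|q'\|_{L_2(0,1)}\leq3$. The
remaining claims follow from \eqref{eq:parts}, $|2V|\leq1$ and the
Cauchy--Schwarz inequality.
\end{proof}

Let $v:=\log^+|\Psi|$. This function is continuous and subharmonic, vanishes for
$\re s\leq0$, and satisfies $0\leq T_v\leq1$.

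To count approximate zeros, we work on the sector $|\arg s|\leq3\pi/4$. There
$|s+\lambda|\geq\max\{|s|,\lambda\}/\sqrt2$ for $\lambda>0$, so \eqref{eq:CS}
gives $\|H(s)\|\leq1+2\sqrt2/|s|$. Hence
\[
\hat H(s):=\frac{sH(s)}{6(s+1)}\qquad\text{satisfies}\qquad\|\hat H(s)\|\leq1 .
\]
For $\alpha>0$, define
\[
X(s):=e^{\alpha s^{2/3}}\hat H(s),\qquad
\varphi_\alpha(s):=\sum_{k=1}^m\log^+\sigma_k(X(s)),
\]
where the $\sigma_k$ are the singular values. The function $\varphi_\alpha$ is
continuous. It is subharmonic, being the maximum over $0\leq k\leq m$ of the
logarithm of the norm of the $k$th exterior power of $X$. Its Riesz measure is
our count of zeros.

For $R\geq1$, let $\Omega_R$ be the half disc $2\jj R+\HD_R$. For
$0<x\leq R/4$, let $\bar v(R,x)$ be the mean of $v$ over the segment
$\{x+\jj\xi\mid|\xi-2R|\leq R/4\}$.

\begin{lemma}\label{lem:local}
There is an absolute constant $C_0\geq4$ with the following property. Suppose
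that $R\geq1$, $x>0$, $v\leq\nu$ on $\Omega_R$,
\begin{equation}\label{eq:hyp}
4\log(54R)\leq a\leq L/3\qquad\text{and}\qquad C_0(\nu+a)x\leq aR .
\end{equation}
Then, with $\alpha=aR^{-2/3}$,
\[
\bar v(R,x)\leq C_0\bigl(\mu_{\varphi_\alpha}(\Omega_R)+a\bigr)\frac xR+m+3 .
\]
\end{lemma}

\begin{proof}
Write $\varphi=\varphi_\alpha$ and $X=H/\delta$, where
$\delta(s):=6(1+1/s)e^{-\alpha s^{2/3}}$. On the closure of $\Omega_R$ we have
$R\leq|s|\leq3R$ and $1/2\leq\re\bigl((s/R)^{2/3}\bigr)\leq3$, so
\[
e^{-3a}\leq|\delta|\leq12e^{-a/2}.
\]
Fix a constant unitary matrix $Z$, and let $N:=Z+X$ and $\Delta:=\det N$. As
$\sigma_k(N)\leq1+\sigma_k(X)$, both $|\Delta|$ and $\|\adj N\|$ are at most
$K:=2^me^{\varphi}$.

Let $b_1:=ZP+E/\delta$ and $b_2:=Z\tran P+E/\delta$. By \eqref{eq:split} and
the symmetry of $H$,
\[
F=\delta(NP-b_1)=\delta(N\tran P-b_2).
\]
Substituting one expression for each factor $F$ gives
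\[
\delta^{-1}F\tran(\adj N)F
=\Delta P\tran F+\delta\bigl(b_2\tran(\adj N)b_1-\Delta b_2\tran P\bigr).
\]
Hence $\Psi\Delta=W_1+W_2$, with the analytic functions
\[
W_1:=\frac s4\bigl(\Delta S-\delta^{-1}F\tran(\adj N)F\bigr),\qquad
W_2:=\frac{s\delta}4\bigl(b_2\tran(\adj N)b_1-\Delta b_2\tran P\bigr).
\]

On the arc of $\Omega_R$, the bounds on $F$ and $S$ give $|W_1|\leq2e^{3a}K$,
and therefore $|W_2|\leq|\Psi\Delta|+|W_1|\leq3e^{\nu+3a}K$. On the diameter,
$|E|\leq e^{-L}\leq|\delta|$, so $|b_1|,|b_2|\leq2$. It follows that, on the
diameter,
\[
|W_2|\leq54Re^{-a/2}K\leq e^{-a/4}K,\qquad
|W_1|\leq|\Psi\Delta|+|W_2|\leq2K .
\]
Let $\chi$ be the harmonic measure of the arc, and let $\varphi^*$ be the
harmonic function on $\Omega_R$ with the boundary values of $\varphi$. The
maximum principle, applied to $\log|W_1|$ and $\log|W_2|$, gives
\[
|W_1|\leq2\cdot2^me^{\varphi^*+3a\chi},\qquad
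|W_2|\leq3\cdot2^me^{\varphi^*-a/4+(\nu+4a)\chi}
\]
on $\Omega_R$. On the segment defining $\bar v$, Lemma~\ref{lem:potential}(2)
gives $\chi\leq Cx/R$. For $C_0$ large, \eqref{eq:hyp} then implies
$(\nu+4a)\chi\leq a/4$, so $|\Psi\Delta|\leq5\cdot2^me^{\varphi^*+3a\chi}$ on
the segment.

The right hand side does not depend on $Z$. At each point of the segment, we
may therefore take $Z$ to be a unitary polar factor of $X$ at that point, for
which $|\Delta|=\prod_k(1+\sigma_k(X))\geq e^{\varphi}$. This gives
\[
v\leq\varphi^*-\varphi+Cax/R+m+3
\]
on the segment. Averaging and using Lemma~\ref{lem:potential}(1) completes the
proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We begin by bounding the count of zeros. For $\re z\geq0$, let
\[
w_\alpha(z):=\alpha^{-1}\varphi_\alpha(z^{3/2})
=\sum_{k=1}^m\max\bigl\{0,\ \re z+\alpha^{-1}\log\sigma_k(\hat H(z^{3/2}))\bigr\}.
\]
Since $\|\hat H\|\leq1$, we have $0\leq w_\alpha(z)\leq m\re z$, and $w_\alpha$
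is nondecreasing in $\alpha$. By Lemma~\ref{lem:potential}(3),
\[
M(\alpha,R):=T_{w_\alpha}(R^{2/3})
\]
takes values in $[0,m]$ and is nondecreasing in both arguments. The map
$z=s^{2/3}$ preserves Riesz mass, and sends $\Omega_R$ into the part of $\HD_r$,
$r=(3R)^{2/3}$, where $\re z\geq R^{2/3}/2$. As $2r\leq(16R)^{2/3}$, the same
lemma gives, for $a=\alpha R^{2/3}$,
\begin{equation}\label{eq:count}
\mu_{\varphi_\alpha}(\Omega_R)\leq9a\bigl(M(\alpha,16R)-M(\alpha,R)\bigr).
\end{equation}

We next show that $M$ must increase where $T:=T_v$ is nearly constant. Given
$0<\beta\leq1$, call $R\geq1$ \emph{flat} if $T(16R)\leq(1+\beta)T(R)$. For a
flat $R$, apply all three parts of Lemma~\ref{lem:potential} to $v$ on
$\HD_{8R}$. This gives absolute constants $c_1,C_1$ such that
\[
v\leq\nu:=C_1T(R)R\ \text{ on }\Omega_R,\qquad
\bar v(R,x)\geq T(R)(c_1x-C_1\beta R).
\]
For every $R$, define
\begin{equation}\label{eq:choices}
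x:=2C_1\beta R/c_1,\qquad a(R):=2C_0C_1T(R)x,\qquad\alpha(R):=a(R)R^{-2/3}.
\end{equation}
If $\beta\leq c_1/(4C_0C_1)$, the second condition in \eqref{eq:hyp} holds. For
a flat $R$, we also have $\bar v(R,x)\geq c_2a(R)$, where
$c_2:=c_1/(4C_0C_1)$. Suppose in addition that
\begin{equation}\label{eq:range}
\max\{4\log(54R),\ 2(m+3)/c_2\}\leq a(R)\leq L/3 .
\end{equation}
Lemma~\ref{lem:local} and \eqref{eq:count} then give, after division by $a(R)$,
\begin{equation}\label{eq:key}
1\leq C_2\beta\bigl(1+M(\alpha(R),16R)-M(\alpha(R),R)\bigr),
\end{equation}
with $C_2$ absolute.

We now sum over frequencies. Let $\Lambda:=\log L$ and
$\beta:=\kappa\Lambda/(m+\Lambda)$, where $\kappa$ is an absolute constant
smaller than $1$, $c_1/(4C_0C_1)$ and $1/(48C_2)$. We may assume that
$m\leq\Lambda^2$ and that $\Lambda$ exceeds a large absolute constant, since
otherwise the theorem follows from $|V|\leq1/2$. Let
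\[
J:=\lfloor\Lambda/12\rfloor,\qquad R_k:=16^k\sqrt L\quad(0\leq k\leq J),\qquad
\theta:=(1+\beta)^{-J/2}.
\]
Then $R_k\leq L^{3/4}$ and $\theta\geq L^{-1/24}$.

We claim that $T(R_0)\leq\theta$. Suppose not. As $T$ is nondecreasing and at
most $1$, at least half of $R_0,\ldots,R_{J-1}$ are flat. Since
$\beta\geq\kappa/(\Lambda+1)$, we have $L^{1/3}\leq a(R_k)\leq CL^{3/4}$, so
\eqref{eq:range} holds at every $R_k$. By \eqref{eq:choices}, the numbers
$\alpha_k:=\alpha(R_k)$ increase with $k$. Monotonicity of $M$ in its first
argument gives
\[
\sum_{k<J}\bigl(M(\alpha_k,R_{k+1})-M(\alpha_k,R_k)\bigr)
\leq\sum_{k<J}\bigl(M(\alpha_{k+1},R_{k+1})-M(\alpha_k,R_k)\bigr)\leq m .
\]
The terms on the left are nonnegative, so for some flat $R_k$ the corresponding
term is at most $2m/J\leq48m/\Lambda$. Then \eqref{eq:key} gives
$1\leq48C_2\kappa$, a contradiction. This proves the claim.

Finally, Lemma~\ref{lem:potential}(2) gives $v(s)\leq C\theta|s|$ for
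$|s|\leq\sqrt L/2$. Hence $|\Psi|\leq C$ on the disc $|s|\leq1/\theta$. Since
$\Psi(0)=0$, Schwarz's lemma gives $|\Psi(-\sigma)|\leq C\theta\sigma$ for
$0<\sigma\leq1/\theta$. Taking $\sigma=\theta^{-2/3}$ in \eqref{eq:readout},
\[
|V|\leq C\theta^{1/3}\leq C\exp\bigl(-c\Lambda^2/(m+\Lambda)\bigr).\qedhere
\]
\end{proof}

Letting $\eps\to0$ and rescaling shows that two stable relaxation systems which
start from rest, and have the same input and output up to some time, have the
same storage at that time. Together with Section~\ref{sec:lower},
Theorem~\ref{thm:upper} also gives the precision needed to make use of this
fact.

\begin{corollary}\label{cor:digits}
Let $L_m(\eta):=\inf\{L\geq3\mid\omega_m(e^{-L},0)\leq\eta\}$. There is an
absolute constant $\eta_0>0$ such that, for all $m\geq1$ and
$0<\eta\leq\eta_0$,
\[
c\Bigl(\sqrt m+\log\frac1\eta\Bigr)\leq\log L_m(\eta)
\leq C\Bigl(\sqrt{m\log\frac1\eta}+\log\frac1\eta\Bigr).
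\]
In particular, $L_m(\eta)=\exp(\Theta(\sqrt m))$ for each fixed
$\eta\leq\eta_0$.
\end{corollary}

\begin{proof}
Example~\ref{ex:rc} gives $L_m(\eta)\geq1/(40\eta)$, and
Theorem~\ref{thm:lower} gives $\log L_m(\eta)\geq c\sqrt m$ for small $\eta$.
The upper bound follows from Theorem~\ref{thm:upper} and
$\Lambda^2/(m+\Lambda)\geq\frac12\min\{\Lambda^2/m,\Lambda\}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Recovering energy after a short wait}\label{sec:wait}

When $\tau>0$, one may discard the output recorded during charging and
extrapolate the free response. The following theorem shows that, uniformly in
$m$, no method achieves a better exponent.

\begin{theorem}\label{thm:wait}
Let $0<\tau<1$ and $\gamma:=(2/\pi)\arcsin\tau$. Then
$\omega_m(\eps,\tau)\leq2\eps^\gamma$ for every $m$. Conversely, for each
$\gamma'>\gamma$ there is a constant $C$, depending on $\tau$ and $\gamma'$,
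such that $\omega_m(\eps,\tau)\geq\eps^{\gamma'}$ whenever $L\geq C$ and
$m\geq C(\log L)^2$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Let $f$ be the difference of the two free
responses. By \eqref{eq:CS}, $|f(t)|\leq2$ for $\re t\geq0$. The function
\[
z\mapsto\frac z{z+1}f(z\,\cdot)\in L_2(0,1)
\]
is analytic on the closed right half plane. Its norm is at most $2$ there, and
at most $\eps$ on $[0,\tau]$. The conformal map $\sqrt{z^2-\tau^2}$ shows that,
in the half plane slit along $[0,\tau]$, the slit has harmonic measure $\gamma$
at $z=1$. The two constants theorem \cite{Ransford} now gives
$|V|\leq\frac12\|f\|_{L_2(0,1)}\leq2\eps^\gamma$.

For the converse, we filter the system of Lemma~\ref{lem:construction} by a
scalar kernel which is small on $[0,\tau]$. We may assume $\gamma'<1$. Choose
$0<b<(1-\tau)/2$ and $\gamma''$ such that
\[
\frac2\pi\arcsin\frac{\tau+b}{1-b}<\gamma''<\gamma' .
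\]
Constants may now depend on these choices. The kernel is built from a product
of the kind used by Newman \cite{Newman}:
\[
B(t):=\prod_{k=1}^n\frac{t-t_k}{t+t_k},\qquad
t_k:=\frac{\tau+b}{\cosh(k\Xi/n)} .
\]
With $\zeta=(\tau+b)/t$, the quantity $-(\Xi/n)\log|B(t)|$ is a right endpoint
Riemann sum, over $[0,\Xi]$, of the integral
\[
\int_0^\infty\log\Bigl|\frac{\cosh\xi+\zeta}{\cosh\xi-\zeta}\Bigr|\dd\xi
=\pi\arcsin\min\{\zeta,1\}.
\]
For $\zeta<1$, this identity follows by differentiating in $\zeta$. For
$\zeta=\cosh\xi_0$, the quotient is
$\coth\frac{\xi-\xi_0}2\coth\frac{\xi+\xi_0}2$, so the integral does not depend
on $\xi_0$.

At $t=1-b$, the integrand is positive and decreasing, so the sum is at most the
integral. For $t\in[b,\tau+b]$, cap the integrand at a large height, which makes
it continuous. By Dini's theorem, the sums then exceed any given number below
$\pi^2/2$, uniformly in $t$, for a large fixed $\Xi$ and all large $n$. For all
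small $\eps$, we can therefore choose $n$ such that
\[
|B|\leq\eps\ \text{ on }[b,\tau+b],\qquad B(1-b)\geq\eps^{\gamma''}.
\]

Let $\psi(t):=B(t+b)/(t+1)^2$. Then $|\psi|\leq\eps$ on $[0,\tau]$ and
$0\leq\psi\leq1$ on $[\tau,\infty)$. As $B$ increases beyond $\tau+b$, also
$\psi\geq\eps^{\gamma''}/4$ on $[1-2b,1-b]$. Take $g$, $u$ and $\rho$ from
Lemma~\ref{lem:construction}. Splitting $g*u$ at time $1$ and using
\eqref{eq:quiet} gives
\begin{equation}\label{eq:quiet2}
|(\psi*g*u)(t)|\leq C\eps\qquad\text{for }0\leq t\leq1+\tau .
\end{equation}
Since $\int_0^{2-t}\rho=1$ for $t\leq1-b$, \eqref{eq:hidden} gives
\begin{equation}\label{eq:hidden2}
(u\tran*\psi*g*u)(2)\geq b\,\eps^{\gamma''}/4-3\eps .
\end{equation}

It remains to replace $\psi*g$ by a finite sum of exponentials. Laplace
inversion along the line $\re t=-b$, where $|B(t+b)|=1$, gives
$\psi(t)=\int_0^\infty\varrho(\lambda)e^{-\lambda t}\dd\lambda$, with $\varrho$
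real and $|\varrho(\lambda)|\leq e^{-b\lambda}$. Thus
\[
(\psi*e^{-\lambda_i\,\cdot})(t)=\int_0^\infty\varrho(\lambda)\,
\frac{e^{-\lambda t}-e^{-\lambda_it}}{\lambda_i-\lambda}\dd\lambda .
\]
Removing the range $|\lambda-\lambda_i|<\eps$ changes this by at most $4\eps$
on $[0,2]$. What remains is the Laplace transform of a signed measure on
$(0,\infty)$ of total variation at most $CL$. With a further error of $\eps$ on
$[0,2]$, this measure can be replaced by a finitely supported one of no greater
variation.

We obtain a finite sum of decaying exponentials $\tilde g$, with symmetric
coefficients whose norms sum to at most $CL$, such that
$\|\tilde g(t)-(\psi*g)(t)\|\leq C\eps$ on $[0,2]$. Divide $\tilde g$ by $CL$
and $u$ by $C$, for a large $C$. By \eqref{eq:quiet2} and \eqref{eq:hidden2},
this gives two members of $\Rel_m$ and an admissible input for which the
outputs differ by at most $\eps$ in $L_2(0,1+\tau)$, while the energies differ
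by at least $c\,\eps^{\gamma''}/L$. For large $L$, this exceeds
$\eps^{\gamma'}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

The intrinsic storage of a stable relaxation system, started from rest, is
determined by the past of its port signals. In the worst case over $\Rel_m$ and
over admissible inputs, reading it to a fixed small accuracy requires
$\exp(\Theta(\sqrt m))$ digits of the output. A wait $0<\tau<1$ gives a power
law, whose best exponent uniformly in $m$ is $(2/\pi)\arcsin\tau$.

Three questions remain open. The bounds of Corollary~\ref{cor:digits} match in
order when either $m$ or $\eta$ is fixed, but not in every joint regime. For
fixed $m$ and $\tau>0$, the exponent of Theorem~\ref{thm:wait} may not be
optimal. Finally, the multiport systems constructed here are general relaxation
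systems, and we do not know whether the same lower bounds hold for RC circuits
without transformers.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
The Riesz decomposition \cite{Ransford} states that
$(w^*-w)(s)=\int_{\HD_r}\mathcal G_r(s,\zeta)\dd\mu_w(\zeta)$, where
\[
\mathcal G_r(s,\zeta)=\log\Bigl|\frac{s+\bar\zeta}{s-\zeta}\Bigr|
-\log\Bigl|\frac{r^2+s\zeta}{r^2-s\bar\zeta}\Bigr|
\]
is the Green function of $\HD_r$. The first term is the Green function of the
half plane, so it dominates $\mathcal G_r$. Its integral along the line
$\re s=x$ is $2\pi\min\{x,\re\zeta\}$. This proves (1).

By reflection, the Poisson kernel of $\HD_r$ at the point
$\zeta=re^{\jj\theta}$ of the arc, with respect to $\mathrm d\theta$, is
\[
\frac{2\,(r^2-|s|^2)\,\re s\,\re\zeta}{\pi\,|\zeta-s|^2\,|\zeta+\bar s|^2}.
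\]
For $|s|\leq r/2$, this lies between two absolute multiples of
$(\re s/r)\cos\theta$, which proves (2).

For (3), let $r<r'$ and form $w^*$ on $\HD_{r'}$. It extends by odd reflection
to a harmonic function on the disc, and $T_{w^*}$ is the coefficient of $\re s$
in its expansion at the origin. Hence $T_{w^*}(r)=T_w(r')$, and
\[
T_w(r')-T_w(r)
=\int_{\HD_{r'}}T_{\mathcal G_{r'}(\cdot,\zeta)}(r)\dd\mu_w(\zeta)\geq0 .
\]
For $|\zeta|<r$, expanding the two logarithms in powers of $1/s$ and of $s$
shows that the integrand equals $2\re\zeta\,(r^{-2}-r'^{-2})$. Taking $r'=2r$
completes the proof.
\end{proof}

\end{document}
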